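# What the Elbow Count Measures After Model Selection in Support Vector Regression

Claude

*Autonomous unpublished manuscript*

**At a fixed regularization parameter, the number of points on the elbows of the support vector regression (SVR) loss is unbiased for the degrees of freedom. In this letter, we show that this count fluctuates so quickly along the solution path that generalized cross validation (GCV) selects a value far in its lower tail. On pure noise with the cubic spline kernel, GCV along the path fits order $\log n$ degrees of freedom, with an explicit constant, while GCV on a coarse grid fits a bounded number. Averaging the count along the path removes the effect.**

## 1 Introduction

Given data $(x_1,y_1),\dots,(x_n,y_n)$ and a kernel $K$, the SVR (Vapnik, 1995) solves

$$\min_{\beta_0,\,g\in\mathcal H_K}\ \sum_{i=1}^n\rho\big(y_i-\beta_0-g(x_i)\big)+\frac\lambda2\|g\|_K^2,\qquad \rho(r)=\max(|r|-\epsilon,0). \tag{1.1}$$

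Let $f_\lambda\in\mathbb R^n$ be the vector of fitted values. Let $N_\lambda$, the *elbow count*, be the number of residuals equal to $\pm\epsilon$.

Building on Hastie, Rosset, Tibshirani, and Zhu (2004), Gunter and Zhu (2007) computed the whole path $\lambda\mapsto f_\lambda$. They also proved that $N_\lambda$ is the divergence of the fit, so that under normal errors the degrees of freedom are $\mathrm{df}(\lambda)=\mathrm EN_\lambda$ (Stein, 1981). Related formulas appear in Dinuzzo, Neve, De Nicolao, and Gianazza (2007) and Li, Liu, and Zhu (2007). Gunter and Zhu then combined their two results by minimizing the criterion of Craven and Wahba (1979),

$$\mathrm{GCV}(\lambda)=\frac{\|y-f_\lambda\|^2}{(1-N_\lambda/n)^2}, \tag{1.2}$$

along the path. In 11 of their 12 comparisons, GCV reported fewer degrees of freedom on average than tuning on held-out data. They read this as a preference for simpler models.

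We ask what the reported number measures. The count changes by one at each event on the path, while the fit hardly moves between events. A search of the whole path can therefore lower the count without simplifying the fit. We make three contributions, under the regularity conditions of section 2.1:

- We show that every short stretch of the path visits the $n^{-1/2+o(1)}$ lower quantile of the fixed-$\lambda$ law of the count. GCV selects a count at least this low, and we also bound how low it can be. When $\lambda=n^{1+o(1)}$, the exponent $1/2$ is exact.
- We solve the case of pure noise for the spline kernel of Gunter and Zhu. For example, if $\epsilon$ is half the noise standard deviation, the selected model has about $0.30\log n$ degrees of freedom, and the count reports about 24% of them.
- We show that a short average of the count along the path estimates $\mathrm{df}(\lambda)$ with additive error tending to zero, uniformly in $\lambda$.

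The closest earlier work is on the excess optimism of tuned estimators (Tibshirani & Rosset, 2019; Cauchois, Ali, & Duchi, 2021). For nested least squares models on pure noise, Tibshirani and Rosset bound it by 10 degrees of freedom, however many models are searched. Kneip's (1994) bounds for ordered linear smoothers are likewise independent of the size of the family. Our results show that the SVR path does not share this property. Donoho and Johnstone (1995) noted that Stein's estimate is too noisy for choosing a threshold when the signal is very sparse. Bellec and Zhang (2021) bound the variance of a divergence and study selection among finitely many Lipschitz estimators. We know of no earlier result on the joint behavior of elbow counts along the path.

Section 2 describes the count along the path, section 3 treats model selection, and section 4 gives examples. Section 5 is a discussion. The proofs are in the appendix.

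## 2 The Elbow Count Along the Path

**2.1 Problem Setup.** The inputs are fixed, and $y=\mu+e$ with $e\sim N(0,I)$. The width $\epsilon>0$ is fixed. The kernel matrix $K$ is positive definite, with $K_{ii}\le3$. Let $\Pi=I-\mathbf 1\mathbf 1^{\mathsf T}/n$, and let $\Omega$ be the pseudoinverse of $\Pi K\Pi$. In terms of fitted values, problem 1.1 is the minimization of

$$F_\lambda(f)=\sum_i\rho(y_i-f_i)+\frac\lambda2f^{\mathsf T}\Omega f .$$

Minimizers differ only by constants. We take the largest, which keeps at least one point on an elbow.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and define

$$w=2\varphi(\epsilon),\quad H=wI+\lambda\Omega,\quad S=wH^{-1},\quad d(\lambda)=\operatorname{tr}S,\quad v(\lambda)=\operatorname{tr}(S-S^2).$$

Thus $S$ is a kernel ridge smoother. Let $X_\lambda$ be a sum of independent Bernoulli variables whose means are the eigenvalues of $S$. It has mean $d(\lambda)$ and variance $v(\lambda)$. Its generating function and quantiles are

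$$P_\lambda(\zeta)=\det\big(I-(1-\zeta)S\big),\qquad q_\lambda(p)=\min\{k:\Pr(X_\lambda\le k)\ge p\}.$$

Let $D\ge\log n$. A search interval $\Lambda=[\lambda_-,\lambda_+]\subset[1/n,nD]$ with $\lambda_+\ge2\lambda_-$ is called *$D$-regular* if

$$S_{ii}\le\frac Dn,\qquad \big((S-S^2)^2\big)_{ii}\ge\frac1{nD},\qquad \lambda_+\mu^{\mathsf T}\Omega\mu\le D \tag{2.1}$$

for all $i$ and all $\lambda\in[\lambda_-,\max(\lambda_+,n)]$. These conditions say that leverages are small, that every fitted value responds to $\lambda$, and that the bias is moderate. Section 4.1 gives examples.

In lemmas 2 to 4, $\Lambda$ is $D$-regular with $D=n^{o(1)}$. We put

$$L=\exp\{(\log n)^{2/3}(\log D)^{1/3}\},$$

so $D\le L=n^{o(1)}$. An event is *negligible* if its probability is at most $n^Ce^{-L^2}$. The positive constants $c$ and $C$ may change from line to line and do not depend on $n$ or $\lambda$.

**2.2 A Single Value of $\lambda$.** We start from an identity that needs no regularity.

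**Lemma 1.** *For any $\lambda,\zeta>0$, the map $y\mapsto y-(1-\zeta)f_\lambda(y)$ is a bijection of $\mathbb R^n$ with Jacobian $\zeta^{N_\lambda}$ almost everywhere. Consequently,*

$$\mathrm E\Big[\zeta^{N_\lambda}\exp\Big\{(1-\zeta)e^{\mathsf T}(f_\lambda-\mu)-\tfrac12(1-\zeta)^2\|f_\lambda-\mu\|^2\Big\}\Big]=1 .$$

The derivative at $\zeta=1$ is the unbiasedness of the count. The identity is a gaussian change of variables in the manner of Ramer (1974), and it is related to the conic Steiner formula of McCoy and Tropp (2014).

We use it to show that the law of the count survives when almost all of the noise has been revealed. For fixed $\beta\in(0,1)$, write $y=z+h\xi$, where $h=n^{\beta-1}$, and $z\sim N(\mu,(1-h^2)I)$ and $\xi\sim N(0,I)$ are independent.

**Lemma 2.** *For each $\lambda\in\Lambda$, there are a set $B_\lambda$ determined by $z$, and an integer $N^*_\lambda\in[1,n]$ determined by $z$ and $(y_i)_{i\in B_\lambda}$, with the following properties. Outside a negligible event, $N_\lambda=N_\lambda^*\le L^C$, and*

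$$\mathrm E[\zeta^{N^*_\lambda}\mid z]=(1+O(n^{-c}))P_\lambda(\zeta)\quad(1/L\le\zeta\le1),\qquad \mathrm E[N_\lambda^*\mid z]=d(\lambda)+O(n^{-c}).$$

*Both formulas also hold unconditionally for $N_\lambda$. In particular, $\mathrm{df}(\lambda)=d(\lambda)+O(n^{-c})$.*

**2.3 The Path.** Given $z$, counts with disjoint sets $B_\lambda$ are independent. The sets separate after a very small change in $\lambda$.

**Lemma 3.** *For each $\eta\in(0,1/4)$, one can choose $\beta$ so that the following holds for large $n$. Take $\lambda\in\Lambda$ and at most $n$ values $\lambda'\in\Lambda$ with $n^{-1/2+\eta}\le|\log(\lambda'/\lambda)|\le n^{-\eta}$. Then $B_\lambda$ meets some $B_{\lambda'}$ with probability at most $n^{-\eta/21}$.*

The next lemma turns generating functions into tail probabilities.

**Lemma 4.** *Let $\lambda\in\Lambda$. Let $X$ and $X'$ be positive integer variables whose generating functions are within a constant factor of $P_\lambda$ on $[1/L,1]$. Then, uniformly over $\lambda$ and over $k$ with $\Pr(X'\le k)\ge n^{-3}$,*

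$$\Pr(X\le k)\ge n^{-o(1)}\Pr(X'\le k).$$

**Theorem 1.** *For each $\eta\in(0,1/4)$, there are $\gamma>0$ and $n_0$, depending only on $\eta$ and $\epsilon$, with the following property. If $n\ge n_0$ and $\Lambda$ is $n^\gamma$-regular, then with probability at least $1-n^{-\gamma}$, every $\lambda\in\Lambda$ satisfies*

$$\min\{N_{\lambda'}:\lambda'\in\Lambda,\ |\log(\lambda'/\lambda)|\le n^{-\gamma}\}\le q_\lambda(n^{-1/2+\eta}), \tag{2.2}$$

$$N_\lambda\ge q_\lambda(n^{-1-\eta}\sqrt\lambda). \tag{2.3}$$

## 3 Model Selection

Since GCV is discontinuous, we let $\hat\lambda\in\Lambda$ be any choice with $\mathrm{GCV}(\hat\lambda)\le\inf_\Lambda\mathrm{GCV}+1$. The residual sum of squares is nearly constant over the windows in equation 2.2, so GCV picks out the dips of the count.

**Theorem 2.** *In theorem 1, $\gamma$ and $n_0$ can be chosen so that $\sup_\Lambda|\mathrm{df}-d|\le n^{-\gamma}$ and, with probability at least $1-n^{-\gamma}$,*

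$$q_{\hat\lambda}\big(n^{-1-\eta}\hat\lambda^{1/2}\big)\le N_{\hat\lambda}\le q_{\hat\lambda}\big(n^{-1/2+\eta}\big).$$

Suppose also that $\inf_\Lambda v/\log n\to\infty$. Kolmogorov's exponential bounds then give $q_\lambda(n^{-b})=d-(1+o(1))\sqrt{2bv\log n}$ for $b$ in compact subsets of $(0,\infty)$. Hence, up to factors $1+o(1)$,

$$\sqrt{v(\hat\lambda)\log n^{1-2\eta}}\ \le\ \mathrm{df}(\hat\lambda)-N_{\hat\lambda}\ \le\ \sqrt{v(\hat\lambda)\log(n^{2+2\eta}/\hat\lambda)}. \tag{3.1}$$

Here $\mathrm{df}(\hat\lambda)$ is the function $\mathrm{df}$ evaluated at $\hat\lambda$, with no charge added for the search. So the count understates the complexity of the selected model itself.

The rapid fluctuation also supplies a remedy. Divide $\Lambda$ into cells of equal logarithmic length between $D^{-2}/2$ and $D^{-2}$. Let $\bar N_\lambda$ be the average of the count, with respect to $\log\lambda$, over the cell containing $\lambda$. It can be read off the event points of the path.

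**Theorem 3.** *If $\Lambda$ is $D$-regular with $D=n^{o(1)}$, then $\sup_{\lambda\in\Lambda}|\bar N_\lambda-\mathrm{df}(\lambda)|\to0$ in probability.*

## 4 Examples

**4.1 Regular Intervals.** If $\mu_i=\beta_0+\mu_0(x_i)$, then $\mu^{\mathsf T}\Omega\mu\le\|\mu_0\|_K^2$. This controls the third condition in 2.1. The cubic spline kernel used by Gunter and Zhu is

$$K(x,x')=1+k_1(x)k_1(x')+k_2(x)k_2(x')-k_4(|x-x'|), \tag{4.1}$$

where $j!\,k_j$ is the $j$th Bernoulli polynomial.

**Proposition 1.** *For large $n$, the first two conditions in 2.1 hold in the following cases.*

1. *For the kernel 4.1 with $x_i=i/n$, they hold on $[n/\ell,n\ell]$ with $D=C\ell^2$, for any $\ell\ge1$.*
2. *For the periodic spline kernel $1+\sum_{j\ge1}j^{-\alpha}\cos2\pi j(x-x')$ with $\alpha>2$ and $x_i=i/n$, they hold on $[1/n,n]$ with $D=Cn^{2/\alpha}$.*
3. *For a fixed radial basis kernel on a fixed cube in $\mathbb R^p$, they hold on $[1/n,n]$ with $D=(\log n)^C$. Here we assume that each subcube of volume $V\ge n^{-1/2}$ contains between $cnV$ and $CnV$ inputs.*

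Theorem 2 therefore applies to the radial basis kernel with any fixed $\mu_0\in\mathcal H_K$ and $\Lambda=[1/n,n^{\gamma/2}]$. It applies in the same way to periodic splines with $\alpha>2/\gamma$. For these, $v\asymp d$, and the shortfall 3.1 has exact order $\sqrt{\mathrm{df}(\hat\lambda)\log n}$.

**4.2 Pure Noise.** Take the kernel 4.1, $x_i=i/n$, and a constant mean. Let $\Lambda=[n/\ell,n\ell]$, where $\ell=n^{o(1)}$ and $\ell/(\log n)^4\to\infty$. Put

$$\theta=1-\frac{3(1-\Phi(\epsilon))}{16\varphi(\epsilon)^2},\qquad J(u)=1-u+u\log u .$$

Numerically, $\theta>0$ for $\epsilon$ up to about 1.74.

**Theorem 4.** *Suppose $\theta>0$. Let $u_*$ be the root in $(0,1)$ of $1-u+\theta\log u=0$, and let $x_*=1/(8J(u_*))$. Then, in probability,*

$$\frac{\mathrm{df}(\hat\lambda)}{\log n}\to x_*,\qquad \frac{N_{\hat\lambda}}{\mathrm{df}(\hat\lambda)}\to u_*,\qquad \frac{\|f_{\hat\lambda}-\mu\|^2}{\log n}\to2(1-\theta)x_* .$$

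*In contrast, $\mathrm{df}(\hat\lambda)$ and $\|f_{\hat\lambda}-\mu\|^2$ are bounded in probability if GCV is minimized only over the points $2^jn\in\Lambda$, $j\in\mathbb Z$. They are also bounded in probability if it is minimized over all of $\Lambda$ with $\bar N_\lambda$ in place of $N_\lambda$.*

For $\epsilon=1/2$, the constants are $u_*\approx0.24$ and $x_*\approx0.30$. As $\epsilon\to0$, they approach $0.12$ and $0.20$.

## 5 Discussion

We have shown that an exact path and an unbiased estimate of the degrees of freedom can work against each other. The path offers the criterion at least about $\sqrt n$ nearly independent copies of the estimate for almost the same fit, and the criterion takes the smallest. A low reported count is thus not evidence of a simpler model. In theorem 4, the fit is too complex while the count understates it. The same copies give a consistent estimate when they are averaged.

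The results are asymptotic and assume normal errors, and we have run no simulations. The exponent $\gamma$ is small and not explicit. In particular, we do not cover the cubic spline with a fixed nonconstant mean, so our explanation of the tables of Gunter and Zhu is qualitative. The two sides of equation 3.1 agree as $\eta\to0$ when $\hat\lambda=n^{1+o(1)}$. For other $\hat\lambda\ge1$, they differ in the limit by a factor of at most $\sqrt2$, and we do not know the exact constant.

## Appendix: Proofs

**A.1 Proof of Lemma 1.** We prove a version that is needed later. Let $B\subset\{1,\dots,n\}$ and $l\in\mathbb R^n$ satisfy $|l^{\mathsf T}\mathbf 1|<|B|$. For $u\in\mathbb R^B$, the function

$$G_u(g)=\sum_{i\in B}\rho(u_i-g_i)+l^{\mathsf T}g+\frac\lambda2g^{\mathsf T}\Omega g \tag{A.1}$$

is coercive. Let $g(u)$ be its largest minimizer, $r=u-g(u)_B$ the residual, and $N(u)$ the size of the elbow set $\mathcal E=\{i\in B:|r_i|=\epsilon\}$. Put $Tu=u-(1-\zeta)g(u)_B$.

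A vector $g$ is a minimizer exactly when $(l+\lambda\Omega g)_i$ lies in $\partial\rho(r_i)$ on $B$ and vanishes off $B$. It is the largest minimizer exactly when, in addition, $0$ is the largest minimizer of $t\mapsto\sum_B\rho(r_i-t)+t\,l^{\mathsf T}\mathbf 1$. The substitution

$$(u,g,\lambda)\mapsto\big(u-(1-\zeta)g_B,\ \zeta g,\ \lambda/\zeta\big)$$

preserves $r$ and $\lambda\Omega g$, and hence both conditions. So $T$ is inverted by the same construction with parameters $(\lambda/\zeta,1/\zeta)$.

The second condition forces $\mathcal E\ne\emptyset$, so the submatrix of $\Omega$ off $\mathcal E$ is invertible. Fix the position of each $r_i$ relative to $\pm\epsilon$. On each of the resulting finitely many pieces, $g_i=u_i\mp\epsilon$ on $\mathcal E$, and the other coordinates of $g$ are affine in $u_{\mathcal E}$. Thus $T$ is affine there, with determinant $\zeta^{|\mathcal E|}$. For every $m\ge0$ we obtain

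$$\int\zeta^{N(u)}m(Tu)\,du=\int m(u)\,du. \tag{A.2}$$

Lemma 1 follows by taking $B=\{1,\dots,n\}$, $l=0$, and $m$ the density of $N(\zeta\mu,I)$.

Now replace $\rho$ by a gaussian smoothing $\tilde\rho$, and mark the corresponding objects with a tilde. The same substitution shows that $\tilde T$ is a diffeomorphism. Implicit differentiation gives its Jacobian:

$$\tilde J=\frac{\det(\zeta W+\lambda\Omega)}{\det(W+\lambda\Omega)},\qquad W=\operatorname{diag}\big(\tilde\rho''(\tilde r_i)1_{i\in B}\big). \tag{A.3}$$

**A.2 An Expansion at Every Scale.** Assume $D=n^{o(1)}$. We write $X\preceq Y$ if $|X|\le L^CY$ outside a negligible event. Let $\langle g,g'\rangle_H=g^{\mathsf T}Hg'$. The columns $\chi_i$ of $H^{-1/2}$ satisfy $\|\chi_i\|^2\le D/(wn)$. Hence $\|g\|_H\le R$ implies $\|g\|_\infty\le\tau:=R\sqrt{D/(wn)}$.

We use three standard facts.

(i) Independent centered vectors $Y_i$ of norm at most 1 in a Hilbert space satisfy $\|\sum Y_i\|\preceq(1+\sum\mathrm E\|Y_i\|^2)^{1/2}$. This is Bernstein's inequality (Pinelis, 1994).

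(ii) Let $p_i$ be independent random functions with $p_i(0)=0$ and Lipschitz constants $\kappa_i\le2$ on $[-\tau,\tau]$. Then

$$\sup_{\|g\|_H\le R}\Big|\sum_i\big(p_i(g_i)-\mathrm Ep_i(g_i)\big)\Big|\preceq\tau\Big(1+\sum_i\mathrm E\kappa_i^2\Big)^{1/2}.$$

Indeed, symmetrization and contraction bound the $q$th moment norm of the supremum by that of $4R\|\sum\pm\kappa_i\chi_i\|$, with random signs. The Khintchine–Kahane inequality bounds this by $C\tau\sqrt q\,(q+\sum\mathrm E\kappa_i^2)^{1/2}$ (Ledoux & Talagrand, 1991, chapters 4 and 6). Take $q=L^2$.

(iii) Let $G$ be convex, with $|G(g)-G(0)-\frac12\|g\|_H^2+\langle b,g\rangle_H|\le\delta^2$ for $\|g\|_H\le R$, where $\|b\|_H+4\delta\le R$. Then $G(g)\le G(b)+4\delta^2$ implies $\|g-b\|_H<4\delta$. This holds because $G\ge G(b)+6\delta^2$ on the sphere of radius $4\delta$ about $b$ (compare Hjort & Pollard, 1993).

We reveal the noise gradually. Write $y=\mu+Z(1)$, with $Z$ a Brownian motion. For $0\le M\le n$, set $h=M/n$ and

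$$z^M=\mu+Z(1-h^2),\qquad \rho_h=\rho*N(0,h^2),\qquad F^M(f)=\sum_i\rho_h(z_i^M-f_i)+\frac\lambda2f^{\mathsf T}\Omega f .$$

Let $a^M$ minimize $F^M$ for $0<M<n$, and put $a^n=\mu$ and $a^0=f_\lambda$. Define

$$r=z^M-a^M,\qquad B^M=\{i:\big||r_i|-\epsilon\big|\le10Lh\}.$$

We have $|\rho_h^{(j)}|\le Ch^{1-j}$ for $1\le j\le4$. At distance at least $3Lh$ from $\pm\epsilon$, the derivatives of orders 2 to 4 and $\rho_h'-\rho'$ are $O(n^Ce^{-2L^2})$. We omit terms of that size.

**Lemma 5.** *Fix $\beta>0$, and let $M=n$ or $n^\beta\le M\le n/2$. For any fixed vectors $c_i$ of norm at most 1 in a Hilbert space,*

$$|B^M|\preceq M,\qquad\Big\|\sum_i(\rho_h''(r_i)-w)c_i\Big\|\preceq nM^{-1/4}. \tag{A.4}$$

*Let $M'=0$ or $M^{2/3}\le M'\le M/2$, and put $h'=M'/n$, $u=z^{M'}-a^M$, and $b=H^{-1}(\rho_{h'}'(u)-\lambda\Omega a^M)$. For any fixed $A$, uniformly over $\|g\|_H\le R=L^A\sqrt{M/n}$,*

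$$F^{M'}(a^M+g)-F^{M'}(a^M)-\tfrac12\|g\|_H^2+\langle b,g\rangle_H\preceq M^{3/4}/n. \tag{A.5}$$

*Moreover,*

$$\|b\|_H\preceq\sqrt{M/n},\qquad\|a^{M'}-a^M-b\|_H\preceq M^{-1/8}\sqrt{M/n}. \tag{A.6}$$

*Proof.* Equation A.4 is trivial at $M=n$, since $\rho_1''(0)=w$. Every admissible scale is reached from $n$ in a bounded number of steps $M\to M'$. It therefore suffices to assume A.4 at $M$ and to prove A.5, A.6, and A.4 at $M'>0$. Condition on the motion up to time $1-h^2$. The $u_i$ are then independent $N(r_i,h^2-h'^2)$ variables.

For $M<n$, the mean of $b$ is zero, because $a^M$ minimizes $F^M$. For $M=n$, it is $-(I-S)\mu$, whose squared $H$-norm is at most $\lambda\mu^{\mathsf T}\Omega\mu\le D$. Only indices in $B^M$ contribute to the variance of $b$, so fact (i) gives the bound on $\|b\|_H$.

Let $p_i(t)=\rho_{h'}(u_i-t)-\rho_{h'}(u_i)+t\rho_{h'}'(u_i)$. The left side of A.5 equals $\sum p_i(g_i)-\frac w2\|g\|^2$. Here $\tau\preceq\sqrt M/n$, and we may take $\kappa_i=\rho'_{h'}(u_i+\tau)-\rho'_{h'}(u_i-\tau)$. Then

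$$\sum_i\mathrm E\kappa_i^2\le C|B^M|\tau/h\preceq\sqrt M,$$

so fact (ii) bounds the fluctuation by $\preceq M^{3/4}/n$. By Taylor's theorem,

$$\sum_i\mathrm Ep_i(g_i)=\tfrac12\sum_i\rho_h''(r_i)g_i^2+O(|B^M|\tau^3/h^2),$$

and the remainder is $\preceq\sqrt M/n$. Equation A.4, with $c_i$ proportional to $\chi_i\chi_i^{\mathsf T}$ in Frobenius norm, replaces $\rho_h''(r_i)$ by $w$ at cost $\preceq M^{3/4}/n$. This proves A.5. Fact (iii), with $A$ large, completes A.6.

Now let $M'>0$, and put $B'=\{i:||u_i|-\epsilon|\le11Lh'\}$. We have $\tau\preceq h'M'^{-1/4}$, and outside a negligible event $\|u-r\|_\infty\le2Lh$. Therefore

$$B^{M'}\subset B'\subset B^M,\qquad\text{and conditionally}\quad\Pr(i\in B')\le CLh'/h. \tag{A.7}$$

It follows that $|B'|\preceq M'$.

The variables $\rho''_{h'}(u_i)$ lie in $[0,C/h']$ and have means $\rho_h''(r_i)$, whose sum is $\preceq n$. By fact (i), their centered sum against the $c_i$ has norm $\preceq nM'^{-1/2}$. Shifting each $u_i$ by at most $\tau$ changes that sum by at most $C|B'|\tau/h'^2\preceq nM'^{-1/4}$. Hence

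$$\sup_{\|g\|_H\le R}\Big\|\sum_i\big(\rho_{h'}''(u_i-g_i)-w\big)c_i\Big\|\preceq nM'^{-1/4}. \tag{A.8}$$

Taking $g=a^{M'}-a^M$ gives A.4 at $M'$. ∎

**A.3 Proof of Lemma 2.** Take $M=n^\beta$, $z=z^M$, $a=a^M$, and $B_\lambda=B=B^M$. Condition on a value of $z$ for which the instances of A.4 used below hold. Let $u=(y-a)_B$, and let $\pi$ be its $N(r_B,h^2I)$ density. In A.1, put

$$l=\lambda\Omega a-(\rho'(r_i)1_{i\notin B})_i .$$

When $\|y-z\|_\infty\le2Lh$, the losses off $B$ are affine on the ball $\|g\|_H\le R$. So $G_u(g)-F_\lambda(a+g)$ is constant on that ball. By A.5 and fact (iii), $G_u$ then has a bounded nonempty sublevel set, which forces $|l^{\mathsf T}\mathbf 1|<|B|$. For the same reason, $g(u)=f_\lambda-a$. Set $N_\lambda^*=N(u)$, and set $N_\lambda^*=1$ for the excluded values of $z$. Then $N_\lambda^*=N_\lambda$ outside a negligible event.

*A smooth comparison problem.* Let $h'=M^{2/3}/n$ and $\tilde\rho=\rho_{h'}$. Apply fact (ii) to

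$$p_i(t)=(\tilde\rho-\rho)(u_i-t)-(\tilde\rho-\rho)(u_i),\qquad i\in B.$$

Only $u_i$ within $11Lh'$ of an elbow contribute, so $\sum\mathrm E\kappa_i^2\preceq M^{2/3}$. With $h''^2=h^2+h'^2$, the heat equation gives

$$|\rho'_{h''}-\rho_h'|\le C(h'/h)^2,\qquad|\rho''_{h''}-\rho_h''|\le Ch'^2/h^3.$$

The first bound shows that $\sum|\mathrm Ep_i(g_i)|\preceq\tau M^{1/3}$. Thus $\tilde G_u$ has the same quadratic expansion as $G_u$, with error $\preceq M^{5/6}/n$. The second bound shows that the proof of A.8 applies to the present $u$, with error $\preceq nM^{-1/6}$.

Fix $\zeta\in[1/L,1]$, and put

$$H_\zeta=wI+\lambda\Omega/\zeta,\qquad W=\operatorname{diag}(\tilde\rho''(u_i-g_i)1_{i\in B}).$$

Since $H_\zeta\ge H$, equation A.8 shows that $H_\zeta^{-1/2}(W-wI)H_\zeta^{-1/2}$ has trace and Frobenius norm $\preceq M^{-1/6}$. The same holds with $\zeta=1$. So $W$ may be replaced by $wI$ in A.3 with relative error $O(n^{-c})$.

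We conclude that there is a set $\mathcal G\subset\mathbb R^B$, whose complement is conditionally negligible, on which the following hold:

1. Both $G_u$ and $\tilde G_u$ satisfy the hypothesis of fact (iii), with the same $b$ and with $\delta\le L^CM^{-1/12}\sqrt{M/n}$.
2. The ratio A.3, evaluated at any residual $u-g_B$ with $\|g\|_H\le R$, is $(1+O(n^{-c}))P_\lambda(\zeta)$.
3. If $\|g\|_H\le t\sqrt{M/n}$, then $|\log\pi(u+g_B)-\log\pi(u)|\le L^C(t+t^2)$.

Property 3 follows from the gaussian bound $\|\sum_B(u_i-r_i)\chi_i\|\preceq h\sqrt{M/n}$ and from $\|g_B\|^2\preceq t^2h^2$.

*The two changes of variables nearly agree.* Let $\Psi=\tilde T^{-1}\circ T$. Take $u\in\mathcal G$, and put

$$g=g(u),\qquad\tilde g=\tilde g(\Psi u),\qquad\bar g=(1-\zeta)g+\zeta\tilde g .$$

From $\tilde T\Psi u=Tu$ we get

$$\Psi u-u=(\zeta^{-1}-1)(\bar g-g)_B,\qquad\Psi u-\tilde g_B=u-\bar g_B .$$

The optimality condition for $\tilde g$ therefore says that $\bar g$ minimizes

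$$g'\mapsto\tilde G_u(g')+\frac\lambda2(\zeta^{-1}-1)(g'-g)^{\mathsf T}\Omega(g'-g).$$

Hence $\tilde G_u(\bar g)\le\tilde G_u(g)$. By property 1, $\|g-b\|_H<4\delta$ and $\tilde G_u(g)\le\tilde G_u(b)+4\delta^2$. Fact (iii) now gives $\|\bar g-b\|_H<4\delta$. Properties 2 and 3 yield

$$\tilde J(\Psi u)=(1+O(n^{-c}))P_\lambda(\zeta),\qquad\pi(\Psi u)=(1+O(n^{-c}))\pi(u).$$

Exchanging the two losses gives the same estimate for $\pi(\Psi^{-1}u)$, and property 2 gives the same estimate for $\tilde J(u)$.

*The generating function.* By A.2 and A.3,

$$\int\zeta^{N(u)}m(\Psi u)\,du=\int m(u)\tilde J(u)\,du .$$

The choice $m=\pi/\tilde J$ gives $\mathrm E[\zeta^N1_{\mathcal G}]\le(1+O(n^{-c}))P_\lambda(\zeta)$. The choice $m=1_{\mathcal G}\cdot(\pi\circ\Psi^{-1})$ gives $\mathrm E\zeta^N\ge(1-O(n^{-c}))P_\lambda(\zeta)$. Negligible events do not affect these estimates, because $P_\lambda(\zeta)\ge\zeta^{d(\lambda)}\ge L^{-L}$. A union bound over a grid of mesh $1/n$, together with monotonicity, makes them uniform in $\zeta$.

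Next apply A.2 with $\zeta=2$ and $m=\pi$. Property 3 gives $\mathrm E[2^N1_{\mathcal G}]\le e^{L^C}$, so $N\preceq1$. For the mean, put $\zeta=e^{-t}$, so that

$$1-\mathrm E\zeta^N=t\,\mathrm EN+O(t^2L^C),\qquad1-P_\lambda(\zeta)=t\,d(\lambda)+O(t^2L^C).$$

Choose $t=n^{-c/2}$. Finally, integrating over $z$ gives the unconditional statements. ∎

**A.4 Proof of Lemma 3.** Choose an integer $m$ with $\beta=(2/3)^m\le\eta/20$. Let $V=(I-S)f_\lambda=H^{-1}\lambda\Omega f_\lambda$. By 2.1 and A.6, $\|V\|_H\preceq1$.

Put $\Delta=\lambda'/\lambda-1$, and apply lemma 5 at the scale $n\Delta^2$ with $M'=0$. Recentering A.5 at $f_\lambda$ by means of A.6 gives, uniformly over $\|g\|_H\le L^A|\Delta|$,

$$F_\lambda(f_\lambda+g)-F_\lambda(f_\lambda)-\tfrac12\|g\|_H^2\preceq\Delta^2n^{-\eta/4}.$$

Replacing $F_\lambda$ by $F_{\lambda'}$ adds $\Delta\langle V,g\rangle_H+O(|\Delta|\|g\|_H^2)$. By fact (iii),

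$$\|f_{\lambda'}-f_\lambda+\Delta V\|_\infty\preceq|\Delta|\,n^{-1/2-\eta/8}.$$

Suppose $i\in B_\lambda\cap B_{\lambda'}$. The two residuals differ by $o(1)$, so they are near the same elbow. Equation A.6 then gives $|f_{\lambda',i}-f_{\lambda,i}|\preceq n^{\beta-1}$. Outside a negligible event, it follows that

$$i\in B_\lambda\quad\text{and}\quad|V_i|\le n^{-1/2-\eta/10}. \tag{A.9}$$

This event does not involve $\lambda'$, so it remains to bound its probability.

Use the scales $M_j=n^{(2/3)^j}$ for $0\le j\le m$. By A.6 at $M_0$ and at $M_1$, there is a deterministic number $V_i^0$ with

$$V_i-V_i^0-w^{-1}\sum_{j\ne i}(S-S^2)_{ij}\psi_j\preceq n^{-5/8},\qquad\psi_j=\rho'_{M_1/n}(z_j^{M_1}-\mu_j).$$

The $\psi_j$ are independent and bounded, with variances bounded below. By 2.1, the entries $(S-S^2)_{ij}$ are at most $D/n$ in absolute value, and their squares over $j\ne i$ sum to at least $1/(2nD)$. The Berry–Esseen theorem shows that this linear approximation to $V_i$ is at most $2n^{-1/2-\eta/10}$ in absolute value with probability at most $L^Cn^{-\eta/10}$.

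By A.7, membership in $B_\lambda$ requires $i\in B'$ at each of the $m$ steps. The first of these events depends only on $z_i^{M_1}$, so it is independent of the linear approximation. The $j$th has conditional probability at most $CLM_j/M_{j-1}$. Hence A.9 has probability at most $L^Cn^{\beta-1-\eta/10}$. Summing over $i$ proves the lemma. ∎

**A.5 Proof of Lemma 4.** Put $t_1=\log L$, $d_t=d(\lambda e^t)$, $v_t=v(\lambda e^t)$, and $\sigma_t=1+\sqrt{v_t}$. Each eigenvalue $s$ of $S$ has derivative $-s(1-s)$ in $\log\lambda$. Thus $d_t'=-v_t$ and $|v_t'|\le v_t$, and

$$P_\lambda(e^{-t})=\exp\Big(-\int_0^td_u\,du\Big)=e^{-td_t-I_t},\qquad I_t:=\int_0^tuv_u\,du\ge\frac{ct^2v_t}{1+t}. \tag{A.10}$$

Let $\Pr_t$ be the law of $X$ reweighted by $e^{-tX}$. Let $t_0\le1$ be the largest solution of $t\sigma_t=1$. For $t\in[t_0,t_1-1]$, the hypothesis at $t$ and $t\pm1/\sigma_t$ gives $\mathrm E_te^{\pm(X-d_t)/\sigma_t}\le C$. So for some $C_1$,

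$$\Pr\nolimits_t(|X-d_t|>C_1\sigma_t)\le1/4 .$$

Let $t$ be the first point of $[t_0,t_1-1]$ with $\Pr_t(X\le k)\ge1/2$, and let $t=t_1-1$ if there is none. If there is one, undoing the reweighting gives

$$\Pr(X\le k)\ge c\,e^{-I_t-C_1t\sigma_t}.$$

When $t=t_0$, the right side is bounded below, and we are done. Otherwise $\Pr_t(X>k)\ge1/2$, so $k\le d_t+C_1\sigma_t$. Chernoff's bound then gives

$$n^{-3}\le\Pr(X'\le k)\le Ce^{-I_t+C_1t\sigma_t}.$$

Together with A.10 and $t=o(\log n)$, this implies $t\sigma_t=o(\log n)$ and $I_t\le4\log n$. The last two displays prove the lemma, once we exclude the case in which no such point exists. In that case, $t=t_1-1$, $I_t\le4\log n$, and $\Pr_t(X\le k)<1/2$.

Suppose first that $\lambda e^{t_1/2}\le n$. For each $u\le t_1/2$, condition 2.1 supplies an eigenvalue at $\lambda e^u$ with $s(1-s)\ge D^{-2}$. That eigenvalue falls by at least $1/2$ between $u-3\log D$ and $u+3\log D$, so the integral of $v$ over this interval is at least $1/2$. Packing such intervals into $[t_1/4,t_1/2]$ gives $I_t\ge ct_1^2/\log D$. By the definition of $L$, this exceeds $4\log n$, a contradiction.

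Suppose instead that $\lambda e^{t_1/2}>n$. Then $d_u-1\le w\operatorname{tr}K/(\lambda e^u)\le Ce^{t_1/2-u}$. Equation A.10 gives $\mathrm E_te^{(t-t_1/2)(X-1)}\le C$, so $\Pr_t(X=1)\to1$. Since $k\ge1$, this is again a contradiction. ∎

**A.6 Proof of Theorem 1.** It suffices to treat sequences with $D=n^{o(1)}$, with windows of length $1/D$, and to obtain failure probability $O(n^{-c})$. Indeed, if no $\gamma$ worked, counterexamples with $\gamma=1/j$ and rapidly increasing sample sizes would form such a sequence with failure probability $n^{-o(1)}$.

Divide $\Lambda$ into $n^{o(1)}$ cells of logarithmic length between $1/(2D)$ and $1/D$. By a union bound, we may work in one cell. Equation A.10 shows that the derivative of $\log P_\lambda(\zeta)$ in $\log\lambda$ lies in $[0,D]$ for $\zeta\le1$. So $P_\lambda$ varies by a bounded factor over the cell, and lemma 4 can compare any two of its points.

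*Proof of 2.2.* Let $k$ be the minimum of $q_\lambda(n^{-1/2+\eta})$ over the cell. Choose $\lfloor n^{1/2-2\eta/3}\rfloor$ points in the cell with logarithmic spacing $n^{-1/2+\eta/3}$. Apply lemma 3 with $\eta/3$, and then Markov's inequality. With probability $1-O(n^{-c})$, at least half of these points have sets $B_\lambda$ that are disjoint from all the others.

Given such a $z$, the corresponding $N^*_\lambda$ are independent. By lemmas 2 and 4, each is at most $k$ with probability at least $n^{-1/2+\eta-o(1)}$. So all of them exceed $k$ with probability at most $\exp(-n^{\eta/3-o(1)})$. Outside a negligible event, they equal the true counts.

*Proof of 2.3.* Write $|f|_\Omega=(f^{\mathsf T}\Omega f)^{1/2}$. Monotonicity of $\partial\rho$ gives

$$(\lambda f_\lambda-\lambda'f_{\lambda'})^{\mathsf T}\Omega(f_\lambda-f_{\lambda'})\le0,$$

so $|f_\lambda-f_{\lambda'}|_\Omega\le|1-\lambda/\lambda'|\,|f_\lambda|_\Omega$. The coordinates of any vector $g$ differ by at most $C|g|_\Omega$. Since $\rho(r)=\frac12(|r-\epsilon|+|r+\epsilon|)-\epsilon$, the upper median of the $2n$ numbers $y_i-f_{\lambda,i}\pm\epsilon$ is zero for every $\lambda$. Thus the coordinates of $f_\lambda-f_{\lambda'}$ cannot all have the same strict sign, and

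$$\|f_\lambda-f_{\lambda'}\|_\infty+|f_\lambda-f_{\lambda'}|_\Omega\le C|1-\lambda/\lambda'|\,|f_\lambda|_\Omega. \tag{A.11}$$

Apply A.6 with $M=n$ and $M'=0$ on a grid of polynomial size, and interpolate with A.11. Simultaneously for all $\lambda\in\Lambda$,

$$\|b_\lambda\|_H\preceq1,\qquad\|f_\lambda-\mu-b_\lambda\|_H\preceq n^{-1/8},\qquad b_\lambda=\frac{S\rho'(e)}w-(I-S)\mu. \tag{A.12}$$

In particular, outside one negligible event, all of the following events hold:

$$\mathcal A_\lambda=\{\|f_\lambda-\mu\|_\infty\le1,\ |f_\lambda|_\Omega\le L^C\lambda^{-1/2}\}.$$

Let $k+1$ be the maximum of $q_\lambda(n^{-1-\eta}\sqrt\lambda)$ over the cell. Lemmas 2 and 4 give $\Pr(N_\lambda\le k)\le n^{-1-\eta+o(1)}\sqrt\lambda$ throughout the cell.

Fix $\lambda$. Condition on the positions of all residuals relative to $\pm\epsilon$ and on the responses at the elbows. This determines $f_\lambda$. Moving any other response within its open interval leaves the solution unchanged. Those responses are therefore independent truncated normal variables, and on $\mathcal A_\lambda$ their densities are bounded.

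By A.11, the count can be larger at $\lambda e^\delta$ than at $\lambda$ only if one of their residuals is within $\delta L^C\lambda^{-1/2}$ of an elbow. Hence

$$\Pr(\mathcal A_\lambda,\ N_\lambda\le k<N_{\lambda e^\delta})\le n\delta L^C\lambda^{-1/2}\Pr(N_\lambda\le k)\le\delta\,n^{-\eta+o(1)}.$$

Sum this over a grid of logarithmic mesh $\delta$, and add the probability that the count is at most $k$ at the right end of the cell. The total is at most $n^{-\eta+o(1)}$, whatever $\delta$ is. The set $\{\lambda:N_\lambda\le k\}$ is open because the path is continuous. Letting $\delta\to0$ along nested grids finishes the proof. ∎

**A.7 Proof of Theorem 2.** As in section A.6, we may assume $D=n^{o(1)}$. Lemma 2 gives the statement about $\mathrm{df}$, and equation 2.3 gives the lower bound.

Let $\mathrm{RSS}(\lambda)=\|y-f_\lambda\|^2$. We have $e^{\mathsf T}H^{-1}e\preceq1$ at $\lambda_-$, and hence on all of $\Lambda$. By A.12,

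$$\mathrm{RSS}(\lambda)-\|e\|^2-Q(\lambda)\preceq n^{-1/8},\qquad Q(\lambda)=\|b_\lambda\|^2-2e^{\mathsf T}b_\lambda. \tag{A.13}$$

The derivative of $b_\lambda$ in $\log\lambda$ is $-(I-S)(\mu+b_\lambda)$, whose $H$-norm is $\preceq1$. So $\mathrm{RSS}=(1+o(1))n$, and RSS varies by $o(1)$ over each window of theorem 1.

That theorem supplies $\lambda'$ in the window of $\hat\lambda$ with $N_{\lambda'}\le q_{\hat\lambda}(n^{-1/2+\eta})$. Each unit increase in the count multiplies $(1-N/n)^{-2}$ by at least $1+2/n$. If $N_{\hat\lambda}>N_{\lambda'}$, we would have $\mathrm{GCV}(\hat\lambda)\ge\mathrm{GCV}(\lambda')+2-o(1)$. This contradicts the choice of $\hat\lambda$. ∎

**A.8 Proof of Theorem 3.** Use lemma 3 with $\eta=1/8$, and put $Y_\lambda=N_\lambda^*-\mathrm E[N_\lambda^*\mid z]$. By lemma 2, $Y_\lambda\preceq1$ and $\mathrm E|N_\lambda-d(\lambda)-Y_\lambda|=O(n^{-c})$. Also, $\mathrm E[Y_\lambda Y_{\lambda'}\mid z]=0$ whenever $B_\lambda\cap B_{\lambda'}=\emptyset$.

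Split each cell into intervals of logarithmic length between $n^{-1/8}/2$ and $n^{-1/8}$. Within one interval, all but a fraction $O(n^{-1/4})$ of the pairs $(\lambda,\lambda')$ are separated as lemma 3 requires. So the average of $Y_\lambda$ over the interval has second moment $O(n^{-c})$.

It follows that the average of $N_\lambda-d(\lambda)$ over a cell has expected absolute value $O(n^{-c})$. There are $n^{o(1)}$ cells, and $d$ varies by at most $1/D$ over each. Markov's inequality and lemma 2 complete the proof. ∎

**A.9 Proof of Proposition 1.** Multiplying or dividing $\lambda$ by $\ell\ge1$ changes each eigenvalue $s$, and each $s(1-s)$, by a factor of at most $\ell$. The eigenvectors do not change. We call this the scaling bound.

*Case 1.* By the scaling bound, it suffices to take $\lambda=n$. Put $A=w\Pi K\Pi/n$, which has bounded norm. Then $S\le\mathbf 1\mathbf 1^{\mathsf T}/n+A$ and $S-S^2=A(I+A)^{-2}$. Hence $S_{ii}\le C/n$ and $(S-S^2)^2\ge cA^2$.

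Let $K_c$ be the kernel centered under the uniform distribution. Uniformly in $i$,

$$n(A^2)_{ii}=w^2\int_0^1K_c(x_i,t)^2\,dt+o(1).$$

We have $K_c(x,x)>0$ for every $x$, because some function in $\mathcal H_K$ differs at $x$ from its mean. Continuity and compactness bound the integral below.

*Case 2.* The matrices are circulant, so their diagonal entries are normalized traces. The nonzero eigenvalues of $\Pi K\Pi$ are of order $nj^{-\alpha}$ for $1\le j\le n/2$, each occurring at most twice. Thus $d$, $v$, and $\operatorname{tr}(S-S^2)^2$ are all of order $(n/\lambda)^{1/\alpha}$.

*Case 3.* Let $\Gamma$ denote a power of $\log n$ that may change from line to line. After rescaling the cube, the functions $e^{-|x|^2/2}x^\nu/\sqrt{\nu!}$, indexed by multi-indices $\nu$, form an orthonormal basis of $\mathcal H_K$. The constant 1 has a pointwise expansion in them with coefficients at most 1.

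Any $g\in\mathbb R^n$ has the form $g_j=\beta_0+g_0(x_j)$, where $\|g_0\|_K=|g|_\Omega$ and $|\beta_0|\le\kappa:=|g|_\Omega+\|g\|/\sqrt n$. Truncating both expansions at degree $m=\lceil\log n\rceil$ gives a function $\tilde g$ with

$$\|\tilde g\|_K\le\Gamma\kappa,\qquad\max_j|g_j-\tilde g(x_j)|\le n^{-10}\kappa .$$

By Markov's inequality for polynomials, $|\tilde g|\ge c\sup|\tilde g|$ on some subcube of side $c/m^2$. For $\lambda\ge n^{-2}$ we have $\kappa\le Cn\|g\|_H$, so the design assumption gives

$$\|g\|_\infty^2\le\Gamma\big(\|g\|^2/n+n^{-18}\|g\|_H^2\big). \tag{A.14}$$

This proves $S_{ii}\le\Gamma/n$.

Next let $g$ minimize $\|g\|_H$ subject to $g_i=1$. Since $S_{ii}\ge1/n$, we have $\|g\|_H^2=w/S_{ii}\le wn$, while $\|g\|\ge1$. By A.14, at least half of $\|g\|^2$ comes from inputs at distance at least $1/\Gamma$ from $x_i$.

Let $g^*$ be the vector of values of $(1-c|x-x_i|^2)\tilde g(x)/\tilde g(x_i)$, with $c$ so small that the first factor lies in $[0,1]$. Then $\|g^*\|^2\le(1-1/\Gamma)\|g\|^2$. Multiplication by a coordinate has norm at most $\sqrt{m+1}$ on the span of the basis functions of degree at most $m$, so $|g^*|_\Omega\le\Gamma\kappa$. Minimality of $g$ gives

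$$\|g\|^2\le\Gamma\lambda\big(|g|_\Omega^2+\|g\|^2/n\big).$$

For $\lambda\le n/(2\Gamma)$, the last term can be absorbed, and

$$\frac{(S-S^2)_{ii}}{S_{ii}}=\frac{\lambda|g|_\Omega^2}{\|g\|_H^2}\ge\frac1\Gamma .$$

Finally, for $0<t<1$, we have $s(1-s)\le s^2(1-s)^2/t+\min(s,t)$. Here $\min(s,t)$ is at most $2t$ times the corresponding eigenvalue at $t\lambda$. Hence

$$\frac1{n\Gamma}\le\frac1t\big((S-S^2)^2\big)_{ii}+\frac{2t\Gamma}n .$$

Take $t=1/(4\Gamma^2)$. The scaling bound extends the result up to $\lambda=n$. ∎

**A.10 Proof of Theorem 4.** The interval is regular by proposition 1. We have

$$-k_4(|x-x'|)=\sum_{j\ne0}(2\pi j)^{-4}e^{2\pi\mathrm ij(x-x')}.$$

Up to a perturbation of bounded rank, $\Pi K\Pi$ is therefore circulant, with eigenvalues $n(2\pi j)^{-4}(1+O(j^4/n^4))$ for $0<|j|\le n/2$. Interlacing and Riemann sums give, as $\lambda/n\to0$ with $\lambda\ge1$,

$$d(\lambda)\sim c(n/\lambda)^{1/4},\qquad\operatorname{tr}S^2\sim\tfrac34d(\lambda).$$

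*The count.* By A.10, $d^{-1}\log P_\lambda(e^{-t})\to-4(1-e^{-t/4})$ for each real $t$. The Gärtner–Ellis theorem (Dembo & Zeitouni, 1998) gives

$$\log\Pr(X_\lambda\le ud)\sim-4J(u)d,\qquad0<u<1 .$$

Write $x=d(\lambda)/\log n$. Let $u(x)=0$ for $x\le1/8$, and otherwise let $u(x)\in(0,1)$ solve $8xJ(u)=1$. Then, uniformly on $\Lambda$,

$$q_\lambda(n^{-1/2+o(1)})=\big(xu(x)+o(1+x)\big)\log n .$$

To check uniformity, pass to subsequences on which $x$ converges in $[0,\infty]$. A finite positive limit is covered by the tail formula. The limit 0 is covered by Markov's inequality, and the limit $\infty$ by the tail formula and Chebyshev's inequality.

Since $\lambda=n^{1+o(1)}$ on $\Lambda$, letting $\eta\to0$ slowly puts both quantiles in theorems 1 and 2 in this form.

*The residual sum of squares.* Here $b_\lambda=S\rho'(e)/w$. We have $\mathrm E[e_i\rho'(e_i)]=w$ and $\mathrm E\rho'(e_i)^2=2(1-\Phi(\epsilon))$. Therefore, up to errors $o(d)+O(1)$,

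$$\mathrm E\|b_\lambda\|^2=2(1-\theta)d,\qquad\mathrm EQ(\lambda)=-2\theta d .$$

Both $\|b_\lambda\|^2$ and $Q$, and their derivatives in $\log\lambda$, are quadratic forms in the independent pairs $(e_i,\rho'(e_i))$. Their matrices have squared Frobenius norm $O(d)$, so their variances are $O(d)$. The one-dimensional Sobolev inequality gives, on each dyadic interval of $\lambda$,

$$\mathrm E\sup(Q-\mathrm EQ)^2\le Cd, \tag{A.15}$$

and likewise for $\|b_\lambda\|^2$. There are $o(\log n)$ such intervals, and $d/(d+\log n)^2\le1/\log n$. So both forms are within $o_P(d+\log n)$ of their means, uniformly on $\Lambda$.

*The minimum.* We have $\mathrm{GCV}\ge\mathrm{RSS}\cdot(1+2N_\lambda/n)$, with equality up to $o(1)$ when $N_\lambda=n^{o(1)}$. Equations 2.3 and A.13 give, with probability tending to one,

$$\frac{\mathrm{GCV}(\lambda)-\|e\|^2}{2\log n}\ge x\big(u(x)-\theta\big)-o(1+x)\quad\text{on }\Lambda .$$

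By equation 2.2, this bound is attained up to $o(1+x)$ near every $\lambda$. The range of $x$ eventually covers each compact subset of $(0,\infty)$.

The function $x(u(x)-\theta)$ decreases on $[0,1/8]$ and grows linearly at infinity. For $x>1/8$ it equals $(u-\theta)/(8J(u))$, whose derivative in $u$ has the sign of $1-u+\theta\log u$. This last function is concave, tends to $-\infty$ at 0, and vanishes at 1 with negative slope. So it has exactly one root $u_*$ in $(0,1)$, and $x_*$ is the unique minimizer.

Hence $d(\hat\lambda)/\log n\to x_*$. Theorem 2 gives the limit of the count, and A.12 gives the limit of the loss.

*The grid and the average.* Fix $u\in(\theta,1)$ and a large $d_0$. At a grid point, lemma 2 and Chernoff's bound give $\Pr(N_\lambda\le ud)\le Ce^{-cd}$. For the averaged count, theorem 3 gives $\bar N_\lambda>ud$ on all of $\Lambda$ with probability tending to one. By A.15, $Q\ge-(\theta+u)d$ throughout a dyadic interval with $d\ge d_0$, except with probability $O(1/d)$.

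Since $d$ grows geometrically over these intervals, the exceptional probabilities sum to $O(1/d_0)+o(1)$. Outside the exceptional events, either criterion exceeds $\|e\|^2+(u-\theta)d_0/2$ at every candidate with $d\ge d_0$. At $\lambda=n$, either criterion equals $\|e\|^2+O_P(1)$. Thus $d(\hat\lambda)=O_P(1)$. The loss is then $O_P(1)$ by A.12, because $\|b_\lambda\|^2$ decreases in $\lambda$ and has mean $O(d)$. ∎
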